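# Multi-study Boosting without a Transition Point: Sharp Limits for Merging vs. Ensembling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction model can be trained on several merged studies or obtained by ensembling study-specific fits. For boosting with linear learners, Shyr, Sur, Parmigiani and Patil (2022) showed that a single transition point in the between-study variance decides which strategy is better. They saw the same pattern in simulations with component-wise linear learners. We determine what can happen for the component-wise algorithm when all studies share one design. At any fixed learning rate, every positive continuous function on a compact range of variances is, to arbitrary accuracy, the ratio of the two prediction errors. With optimal stopping iterations and weights, the curves that arise in this way for $K$ studies are exactly those with values in $[K/(K+1),(K+1)/K]$. With a sufficiently small learning rate and a common stopping iteration, neither strategy beats the other by more than the factor $(3+\sqrt5)/2$, and this constant is sharp. In that regime we find all limiting pairs of errors and show that the better strategy can still change arbitrarily often.

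**Keywords:** multi-study learning, boosting, transition point, lower bounds.

## 1. Introduction

Investigators who hold several studies of the same outcome must decide how to combine them. Merging fits one model to all observations, while multi-study ensembling fits one model per study and averages the predictions. Patil and Parmigiani (2018) found that merging tends to be better for similar studies and ensembling for heterogeneous ones. This suggests estimating the heterogeneity and comparing it with a threshold.

Guan, Parmigiani and Patil (2019) derived such a threshold for least squares and ridge regression under a mixed effects model, and Shyr et al. (2022) extended it to boosting with linear learners. Ramchandran and Mukherjee (2026) recently compared the two strategies for high-dimensional ridge regression under covariate shift. All of these estimators are linear in the outcome. For nonlinear estimators on homogeneous data, averaging and merging agree to first order in smooth problems of fixed dimension (Rosenblatt and Nadler (2016)), and averaging can be worse without smoothness (Zhang, Duchi and Wainwright (2013)).

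Boosting with component-wise linear learners (Friedman (2001), Bühlmann (2006)) is nonlinear because it selects a predictor at each iteration. For this algorithm, Shyr et al. (2022) obtained a bias-variance formula conditional on the selection path. They observed a transition point numerically, but did not establish one. Selection is known to cause instability (Breiman (1996)), and Janson, Fithian and Hastie (2015) showed that a tie between two models under a large signal can amplify noise without limit. To our knowledge, the consequences for the transition point have not been determined.

In this paper, we show that the transition point theorem has no general analogue for the component-wise algorithm, and we identify the sharp restrictions that remain. At a fixed learning rate, the two error curves can be prescribed separately and arbitrarily. Optimal stopping restricts their range and nothing else. A small learning rate ties the two errors together, but does not limit the number of transitions. Results that prescribe a whole curve have precedents in Greenbaum, Pták and Strakoš (1996) for iterative solvers and in Chen et al. (2021) for risk as a function of dimension.

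## 2. Methods

### 2.1. Multi-study setup

We consider $K\ge2$ training studies and a test study, indexed by $k=0$, each of size $n+1$. Outcomes and predictors are centered, and we use orthonormal coordinates on the $n$-dimensional space of centered vectors. Any $X\in\mathbb R^{n\times P}$ with columns of unit Euclidean norm is then a standardized design. All studies share $X$, and

$$Y_k=\mu+\xi_k,\qquad \mu=X\beta,\qquad \xi_k=Z\gamma_k+\epsilon_k,\qquad k=0,\dots,K. \tag{1}$$

Here $Z$ consists of $Q$ columns of $X$, and the vectors $\gamma_k\sim N(0,\sigma^2I_Q)$ and $\epsilon_k\sim N(0,\sigma_\epsilon^2I_n)$ are independent. This is a special case of the equal-variance model of Shyr et al. (2022), whose heterogeneity index is $Q\sigma^2/P$.

We call $(X,Z,\beta,\sigma_\epsilon)$, with $\sigma_\epsilon>0$, an *instance*. The instance stays fixed while $\sigma^2$ varies. We write $v=E\|\xi_k\|^2=Q\sigma^2+n\sigma_\epsilon^2$, and we write $\bar Y$ and $\bar\xi$ for averages over the training studies.

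### 2.2. Boosting with component-wise linear learners

Fix a learning rate $\eta\in(0,1]$. Given an outcome vector $y$, the algorithm sets $r_0=y$ and

$$r_m=r_{m-1}-\eta\langle x,r_{m-1}\rangle x,$$

where $x$ is a column of $X$ maximizing $|\langle x,r_{m-1}\rangle|$. Ties go to the lowest index. We call $|\langle x,r\rangle|$ the correlation of $x$ with $r$, and we denote the maximal correlation at iteration $m$ by $\lambda_m$. Then

$$\|r_{m-1}\|^2-\|r_m\|^2=\eta(2-\eta)\lambda_m^2\ge\eta\lambda_m^2. \tag{2}$$

Let $R_M(y)=r_M$ and $F_M(y)=y-r_M$ be the residual and the fit after $M$ iterations. The merged design consists of $K$ stacked copies of $X$, so the two predictions are

$$\hat\mu^{\rm Merge}=F_M(\bar Y),\qquad \hat\mu^{\rm Ens}=\sum_{k=1}^Kw_kF_{M_k}(Y_k),\qquad \sum_kw_k=1 .$$

The weights are $1/K$ unless we say otherwise. If all $K+1$ fits used the same linear map, the two predictions would coincide.

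Freund, Grigas and Mazumder (2017) identified this algorithm as a subgradient method. The standard monotonicity argument for such methods gives the following estimate.

**Lemma 1.** *For every design, every $M$ and all $y,y'$,*

$$\|R_M(y)-R_M(y')\|^2\le\|y-y'\|^2+2\eta\,(\|y\|^2+\|y'\|^2).$$

This and all later results are proved in the appendix.

### 2.3. Performance comparison

The mean squared prediction error (MSPE) of $\hat\mu$ is $E\|Y_0-\hat\mu\|^2=v(1+\mathcal E)$, where $\mathcal E=E\|\hat\mu-\mu\|^2/v$ is the relative excess error. The ratio of the two MSPEs is

$$\rho(\sigma^2)=\frac{1+\mathcal E^{\rm Ens}(\sigma^2)}{1+\mathcal E^{\rm Merge}(\sigma^2)}.$$

It includes the irreducible error of the test study. For linear learners with fixed tuning, both MSPEs are affine in $\sigma^2$, so $\rho$ is monotone. This is the source of the single transition point.

### 2.4. Early stopping

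We treat three kinds of stopping. The first fixes the iterations in advance.

The second is the corrected AIC rule of Bühlmann (2006), used by Shyr et al. (2022). On a data set of size $N$, it minimizes

$$AIC_c(m)=\log\frac{RSS_m}{N}+\frac{1+df_m/N}{1-(df_m+2)/N}$$

over $1\le m\le m_{upp}$. Here $RSS_m$ is the residual sum of squares, $df_m=\operatorname{tr}\{I-(I-\eta H_m)\cdots(I-\eta H_1)\}$, and $H_i$ projects onto the $i$th selected column.

The third is an oracle that knows the instance and $\sigma^2$. Let $\mathcal E_*^{\rm Merge}$ be the infimum of $\mathcal E^{\rm Merge}$ over nonrandom $M\ge1$. Let $\mathcal E_*^{\rm Ens}$ be the infimum of $\mathcal E^{\rm Ens}$ over nonrandom $M_1,\dots,M_K\ge1$ and real weights summing to one. We denote the corresponding ratio by $\rho_*$.

## 3. Results

### 3.1. Boosting with a fixed learning rate

Let $I_n=[5\eta^{-1}\log n,\ \sqrt n\,]$.

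**Theorem 1.** *Fix $K\ge2$, $\eta\in(0,1]$, $T,\delta>0$ and continuous functions $a,b:[0,T]\to[0,\infty)$. For every sufficiently large $n$ there is an instance, with $\sigma_\epsilon=1$, $X$ of full column rank and at most three nonzero fixed effects, such that*

$$|\mathcal E^{\rm Merge}(\sigma^2)-a(\sigma^2)|\le\delta,\qquad|\mathcal E^{\rm Ens}(\sigma^2)-b(\sigma^2)|\le\delta\qquad\text{for all }\sigma^2\in[0,T] \tag{3}$$

*whenever $M,M_1,\dots,M_K\in I_n$. The same holds if each fit is stopped by $AIC_c$ with $m_{upp}\in I_n$.*

The design consists of orthonormal predictors and one group of nearly identical predictors with zero coefficients, which we call *proxies*. The first iteration selects a proxy, and the noise decides which one. This choice leaves an error in a direction that is almost uncorrelated with every predictor, so later iterations are very slow to repair it. We arrange the proxies so that the choice reflects both $\sigma^2$ and whether the data were merged.

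For a positive function $\rho_0$, taking $a=(1/\rho_0-1)_+$ and $b=(\rho_0-1)_+$ gives the following.

**Corollary 1.** *For every $K$ and $\eta$, every positive continuous function on $[0,T]$ is a uniform limit of MSPE ratios, under either fixed or $AIC_c$ stopping.*

There can therefore be any number of transitions, near any prescribed locations, with arbitrarily large advantages in between.

### 3.2. Boosting with optimal stopping

One might attribute Theorem 1 to poor tuning. The next result shows exactly what optimal stopping and weighting can repair.

**Theorem 2.** *For every instance, $\eta$ and $\sigma^2$, both $\mathcal E_*^{\rm Merge}$ and $\mathcal E_*^{\rm Ens}$ lie in $[0,1/K]$. Conversely, if $a,b\le1/K$ in Theorem 1, the instance can be chosen so that (3) also holds for $\mathcal E_*^{\rm Merge}$ and $\mathcal E_*^{\rm Ens}$.*

The same choice of $a$ and $b$ as before gives a characterization.

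**Corollary 2.** *Fix $K$ and $\eta$. A continuous function on $[0,T]$ is a uniform limit of oracle ratios $\rho_*$ if and only if its values lie in $[K/(K+1),(K+1)/K]$.*

The bound $1/K$ comes from running the algorithm until it reaches least squares. There is no other general constraint on the curves, even though the oracle retunes both strategies at every level of heterogeneity.

### 3.3. Boosting with a small learning rate

In this subsection the weights are equal and all fits use the same nonrandom $M$. The relevant measure of the learning rate is

$$\Delta=\eta\,(1+\|\mu\|^2/v).$$

**Theorem 3.** *For every instance, $\sigma^2$, $\eta$ and $M$,*

$$\rho+\frac1\rho\le3-\frac1K+4\Delta .$$

*In particular, if $\Delta\le1/(4K)$, then*

$$\frac{3-\sqrt5}{2}\le\rho\le\frac{3+\sqrt5}{2}. \tag{4}$$

The proof uses neither normality nor linearity of the mean. The theorem also shows that the large ratios of Corollary 1 require a large signal. Under model (1), we can describe the limit $\Delta\to0$ exactly. Put $\kappa=K^{-1/2}$ and $e=(1,0,0)$.

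**Theorem 4.** *Fix $K$. A pair $(a,b)\in\mathbb R^2$ is a limit of $(\mathcal E^{\rm Merge},\mathcal E^{\rm Ens})$ along some sequence of instances and parameters $(\sigma^2,\eta,M)$ with $\Delta\to0$ if and only if*

$$a=\|\kappa e-z\|^2+\alpha^2,\qquad b=\kappa^2\|e-z'\|^2+\alpha'^2 \tag{5}$$

*for some $z,z'\in\mathbb R^3$ and $\alpha,\alpha'\in\mathbb R$ satisfying*

$$\|z\|\le\kappa,\qquad\|z-z'\|^2+(\alpha-\alpha')^2\le(1-\kappa)^2. \tag{6}$$

In (5), the first terms are variances and the second terms are squared biases. Let $\varphi=(1+\sqrt5)/2$, and take $z=z'=0$, $\alpha=\varphi-1$ and $\alpha'=\varphi-\kappa$. The limiting ratio is

$$\frac{1+\kappa^2+(\varphi-\kappa)^2}{1+\kappa^2+\varphi^{-2}}, \tag{7}$$

which tends to $\varphi^2=(3+\sqrt5)/2$ as $K\to\infty$. Exchanging $\alpha$ and $\alpha'$ gives the reciprocal.

**Corollary 3.** *Neither constant in (4) can be improved uniformly in $K$, however small $\Delta$ is required to be.*

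A small learning rate does not restore a single transition point.

**Proposition 1.** *For every $K\ge2$, $J\ge1$ and $\delta>0$ there are an instance and levels $\sigma_j^2=K^j\sigma_0^2$, $1\le j\le J$, with the following property. For every sufficiently small $\eta$ there is an $M$ such that each $\rho(\sigma_j^2)$ is within $\delta$ of*

$$1+\frac{(1-\kappa)^2}{1+\kappa^2}\quad(j\text{ odd}),\qquad\qquad\left(1+\frac{\kappa^2(1-\kappa)^2}{1+\kappa^2}\right)^{-1}\quad(j\text{ even}).$$

The size of these alternating advantages does not depend on $J$.

## 4. Examples

The simulations of Shyr et al. (2022) use $K=4$ and $\eta=0.5$. With these values and $AIC_c$ stopping, Corollary 1 gives an instance whose ratio is uniformly close to $100^{-\cos(\pi\sigma^2)}$ on $[0,10]$. Ensembling is then about 100 times better at $\sigma^2=0,2,\dots,10$, and merging is about 100 times better at $\sigma^2=1,3,\dots,9$. Under oracle tuning, the ratio can alternate at the same points between values arbitrarily close to $0.8$ and $1.25$, and no wider range is possible.

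For $K=4$ and a vanishing learning rate, (7) shows that either strategy can have about $1.53$ times the MSPE of the other. In Proposition 1, the ratio switches between approximately $6/5$ and $20/21$ each time $\sigma^2$ is multiplied by four.

## 5. Discussion

The transition point theorems of Guan et al. (2019) and Shyr et al. (2022) concern linear learners, and our results do not conflict with them. They show that an extension to component-wise boosting needs further assumptions. Gaussian effects, equal variances, a correctly specified sparse model and identical full-rank designs do not suffice, even with optimal stopping.

Our instances are worst cases. They use highly correlated predictors and a strong signal, and in Theorems 1 and 2 they depend on $\eta$. We do not claim that they are typical of applications. It remains open which conditions on the design guarantee a single transition, whether the dependence on $\Delta$ in Theorem 3 is optimal, and which curves occur when the oracle also chooses $\eta$.

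## Appendix

### Proof of Lemma 1

Let $r,r'$ be the current residuals of the two runs, and let $\lambda,\lambda'$ be their maximal correlations. The updates subtract $\eta d$ and $\eta d'$, where $d=\langle x,r\rangle x$ and $d'=\langle x',r'\rangle x'$. Since $|\langle x,r'\rangle|\le\lambda'$ and $|\langle x',r\rangle|\le\lambda$,

$$\langle d-d',r-r'\rangle\ge\lambda^2+\lambda'^2-2\lambda\lambda'\ge0 .$$

One iteration therefore increases $\|r-r'\|^2$ by at most $\eta^2\|d-d'\|^2\le2\eta^2(\lambda^2+\lambda'^2)$. Sum over the iterations and use (2). ∎

### The design for Theorems 1 and 2

Fix an integer $q$ and a finite set $\mathcal J$. Name distinct coordinate vectors of $\mathbb R^n$

$$e_1,e_2,e_3,\quad u,\quad f_1,\dots,f_{2q},\quad g_j\ (j\in\mathcal J).$$

Let $G$ be their span and $W=G^\perp$. Superscripts $G$ and $W$ denote orthogonal projections. For $j\in\mathcal J$, fix a number $c_j$ and a vector $h_j=A_ju+h_j^\perp$, where $h_j^\perp$ lies in the span of the $f_i$. Fix $\delta_0>0$ with $\|h_j^\perp\|\le\delta_0$ for all $j$. These choices do not depend on $n$.

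Put $\omega=1/(2+\eta)$, $B=n^{3/2}/\eta$ and

$$p=\omega(e_1+e_2)+\sqrt{1-2\omega^2}\,e_3,\qquad t=(e_1-e_2)/\eta^2,$$

$$s=(1-\eta/2)e_1+(1-\eta/2-\eta^2)e_2,\qquad\mu=B(s+\eta p).$$

Direct calculation gives $\|p\|=1$, $\langle p,s\rangle=1-\eta$ and

$$\langle p,\mu\rangle=\langle t,\mu\rangle=B,\qquad\langle p,t\rangle=0,\qquad\max_i|\langle e_i,s+\eta p\rangle|<1. \tag{8}$$

The columns of $X$ are the $e_i$, the $f_i$, the coordinate vectors of $W$, and the proxies

$$x_j=\zeta_jp+\frac{h_j}{n}+\frac1{n^2}\left\{\left(\frac{\|h_j\|^2}{2}-\frac{\eta c_j}{\sqrt n}\right)t+g_j\right\},\qquad j\in\mathcal J .$$

Here $\zeta_j>0$ makes $\|x_j\|=1$, so $\zeta_j=1-\|h_j\|^2/(2n^2)+O(n^{-4})$. The vectors $g_j$ give $X$ full column rank, and $\mu$ is a combination of the three columns $e_i$.

**Lemma 2.** *Run the algorithm on $y=\mu+\xi$, where $\|\xi\|_\infty\le\log n$. As $n\to\infty$, the following hold uniformly in $\xi$ and $m$.*

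*(a) The first iteration selects a proxy $x_{\hat\jmath}$ whose score $\langle h_j,\xi\rangle-c_j$ is within $o(1)$ of the largest score.*

*(b) For $1\le m\le n^{3/2}$, we have $\langle u,F_m(y)\rangle=\sqrt nA_{\hat\jmath}+o(\sqrt n)$.*

*(c) For $m\ge n^{3/2}$, we have $\|F_m(y)^W-\xi^W\|=o(\sqrt n)$.*

*(d) For $m\in I_n$, we have $\|F_m(y)-\mu-\sqrt nA_{\hat\jmath}u\|\le2\delta_0\sqrt n$. This also holds at the iteration chosen by $AIC_c$ with $m_{upp}\in I_n$. For $AIC_c$ on the merged study, we assume $\|\xi_k\|_\infty\le\log n$ for each training study.*

*Proof.* By (8),

$$\langle x_j,y\rangle=B+\langle p,\xi\rangle+n^{-1}(\langle h_j,\xi\rangle-c_j)+O(n^{-2}\log n).$$

Every other column has correlation at most $cB$ for some fixed $c<1$. This proves (a). Write $A=A_{\hat\jmath}$. Since $\eta\langle x_{\hat\jmath},y\rangle=n^{3/2}+O(\log n)$,

$$r_1^G=Bs-\sqrt n\,h_{\hat\jmath}+O(\log n),\qquad r_1^W=\xi^W. \tag{9}$$

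Each column lies in $G$ or in $W$, so both $\|r_m^G\|$ and $\|r_m^W\|$ are nonincreasing.

*Removing the signal.* Put $m_0=1+2\lceil2\eta^{-1}\log n\rceil$, which is at most $5\eta^{-1}\log n$ for large $n$. Let $\tau\ge1$ be the first index such that either $\tau=m_0$ or iteration $\tau+1$ selects a column other than $e_1,e_2$. Iterations $2,\dots,\tau$ change only the coordinates along $e_1$ and $e_2$.

Let $d_m=\max_{i=1,2}|\langle e_i,r_m\rangle|$. Any two consecutive iterations in this range multiply $d_m$ by at most $1-\eta$. There are three cases.

- If $\tau=m_0$, then $d_\tau\le n^{-2}d_1=o(1)$.
- If iteration $\tau+1$ selects another coordinate vector, its correlation is at least $d_\tau$. By (9), $d_\tau\le\delta_0\sqrt n+O(\log n)$.
- If it selects a proxy, then $d_\tau\le2\omega d_\tau+O(\log n)+O(\|r_\tau^G\|/n)$. Since $\|r^G_\tau\|\le2d_\tau+O(\sqrt n)$ and $2\omega<1$, we get $d_\tau=O(\log n)$.

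Together with (9), these bounds give $\|r_\tau\|^2=O(n\log^2n)$ and

$$\|r_m^G\|^2\le n(A^2+3\delta_0^2)+o(n)\qquad\text{for }m\ge\tau. \tag{10}$$

*Part (b).* Only proxies change the coordinate along $u$, and iteration $m$ changes it by $O(\lambda_m/n)$. By (2) and Cauchy–Schwarz, the total change over $\tau<m\le n^{3/2}$ is

$$O(n^{-1}n^{3/4}\|r_\tau\|)=O(n^{1/4}\log n).$$

Now (b) follows from (9).

*Part (c).* By (2), some iteration $m$ with $\tau<m\le n^{3/2}$ has $\lambda_m^2=O(n^{-1/2}\log^2n)$. Every coordinate of $r_{m-1}^W$ is at most $\lambda_m$ in absolute value. Hence $\|r^W\|^2=o(n)$ from then on.

*Part (d).* For $m\le\sqrt n$, the vector $F_m(y)^W$ has at most $\sqrt n$ nonzero coordinates. Each lies between zero and the corresponding coordinate of $\xi$. Therefore

$$\|F_m(y)^W\|^2=o(n),\qquad\|r_m^W\|^2=\|\xi^W\|^2+o(n). \tag{11}$$

Suppose that $1\le m\le\sqrt n$ and that the inequality in (10) holds at $m$. Part (b) then gives $\|r_m^G+\sqrt nAu\|^2\le3\delta_0^2n+o(n)$. Since $F_m(y)-\mu=\xi^G-r_m^G+F_m(y)^W$, the bound in (d) follows. This covers $m\in I_n$.

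It remains to verify the inequality in (10) at the $AIC_c$ choice $\hat m$. The matrix defining $df_m$ has rank at most $m$ and norm at most 2, so $|df_m|\le2m$. The penalty is thus $1+O(n^{-1/2})$ for all $m\le\sqrt n$, and

$$RSS_{\hat m}\le(1+O(n^{-1/2}))RSS_{m_0}.$$

For a single study, $RSS_m=\|r_m\|^2$. For the merged study, $RSS_m=K\|r_m\|^2+\sum_k\|\xi_k-\bar\xi\|^2$. In both cases $RSS_{m_0}=O(n\log^2n)$, so $\|r_{\hat m}\|^2\le\|r_{m_0}\|^2+o(n)$. Subtract the $W$ components using (11), and apply (10) at $m_0$. ∎

### Proof of Theorem 1

Let $Z$ consist of $f_1,\dots,f_q$ and the coordinate vectors of $W$. Then $v/n\to1+\sigma^2$ uniformly on $[0,T]$. Let $\xi$ denote either one $\xi_k$ or $\bar\xi$, and put $L=1$ or $L=K$ accordingly. The statistic

$$\bar\theta=\Big(\frac1q\sum_{i\le q}|\langle f_i,\xi\rangle|,\ \frac1q\sum_{i>q}|\langle f_i,\xi\rangle|\Big)$$

has total variance at most $(2+T)/q$ and mean

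$$\theta(\sigma^2,L)=\sqrt{2/(\pi L)}\,\big(\sqrt{1+\sigma^2},\,1\big).$$

This mean is a continuous injective function on the compact set $[0,T]\times\{1,K\}$. On its image $\Theta$ we can therefore define a continuous function $\Psi\ge0$ by

$$\Psi(\theta(\sigma^2,K))^2=(1+\sigma^2)a(\sigma^2),\qquad\Psi(\theta(\sigma^2,1))^2=K(1+\sigma^2)b(\sigma^2).$$

Let $\Theta_q\subset\Theta$ be a finite $1/q$-net. Index the proxies by $j=(\theta,\chi)$, where $\theta\in\Theta_q$ and $\chi=(\chi_0,\dots,\chi_{2q})\in\{\pm1\}^{2q+1}$. Set

$$h_j=\chi_0\Psi(\theta)u+q^{-3/4}\Big(\theta_1\sum_{i=1}^q\chi_if_i+\theta_2\sum_{i=q+1}^{2q}\chi_if_i\Big),\qquad c_j=\tfrac12q^{1/4}\|\theta\|^2 .$$

We may take $\delta_0=q^{-1/4}\max_\Theta\|\theta\|$. Maximizing the score over $\chi_1,\dots,\chi_{2q}$ gives

$$\chi_0\Psi(\theta)\langle u,\xi\rangle+\tfrac12q^{1/4}\big(\|\bar\theta\|^2-\|\theta-\bar\theta\|^2\big).$$

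The event $\max_k\|\xi_k\|_\infty>\log n$ has probability smaller than any power of $1/n$. Since $\|F_m(y)\|\le2\|y\|$ for all $m$, its contribution to the second moments below vanishes. Off this event, Lemma 2(a) shows that the selected index $(\hat\theta,\hat\chi)$ satisfies, for large $n$,

$$\|\hat\theta-\bar\theta\|^2\le\operatorname{dist}(\bar\theta,\Theta_q)^2+2q^{-1/4}\big(|\langle u,\xi\rangle|\max\Psi+1\big),$$

$$\Psi(\hat\theta)\big(|\langle u,\xi\rangle|-\hat\chi_0\langle u,\xi\rangle\big)=o(1).$$

Write $\approx$ when the $L^2$ distance tends to zero as $n\to\infty$ and then $q\to\infty$, uniformly in $\sigma^2$ and in the stopping choices under consideration. The function $\Psi$ is bounded and uniformly continuous, and $\langle u,\xi\rangle\sim N(0,1/L)$. The last two displays therefore give

$$A_{\hat\jmath}=\hat\chi_0\Psi(\hat\theta)\approx\operatorname{sign}\langle u,\xi\rangle\,\Psi(\theta(\sigma^2,L)). \tag{12}$$

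By Lemma 2(d), for all stopping choices in the theorem,

$$\frac{\hat\mu^{\rm Merge}-\mu}{\sqrt v}\approx\sqrt{a(\sigma^2)}\,\operatorname{sign}\langle u,\bar\xi\rangle\,u,\qquad\frac{\hat\mu^{\rm Ens}-\mu}{\sqrt v}\approx\sqrt{\frac{b(\sigma^2)}K}\sum_{k=1}^K\operatorname{sign}\langle u,\xi_k\rangle\,u .$$

The $K$ signs are independent with mean zero, so the right sides have second moments $a(\sigma^2)$ and $b(\sigma^2)$. Choose $q$, and then $n$, large enough. ∎

### Proof of Theorem 2

For every design and $\eta\in(0,1]$, the fit $F_M(y)$ converges as $M\to\infty$ to the projection of $y$ onto the column space of $X$ (Freund et al. (2017), Theorem 2.1). This space contains $\mu$. By dominated convergence, both excess errors with equal weights have a limit of at most $E\|\bar\xi\|^2/v=1/K$.

For the converse, use the instance above. Theorem 1 supplies the upper bounds. For the lower bounds, fix any $m\ge1$. If $m\le n^{3/2}$, Lemma 2(b) and (12) determine the variance of the fit along $u$. Otherwise, Lemma 2(c) determines its total variance on $W$. In the same iterated limit, uniformly in $m$ and $\sigma^2$,

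$$\frac{\operatorname{tr}\operatorname{Cov}F_m(\bar Y)}{v}\ge\min\{a,1/K\}-o(1),\qquad\frac{\operatorname{tr}\operatorname{Cov}F_m(Y_k)}{v}\ge\min\{Kb,1\}-o(1).$$

The two minima equal $a$ and $Kb$. Hence $\mathcal E_*^{\rm Merge}\ge a-o(1)$. By independence and $\sum_kw_k^2\ge1/K$, every ensemble satisfies

$$\mathcal E^{\rm Ens}\ge v^{-1}\sum_kw_k^2\operatorname{tr}\operatorname{Cov}F_{M_k}(Y_k)\ge b-o(1).\qquad∎$$

### Proof of Theorem 3

We have $\hat\mu^{\rm Ens}-\hat\mu^{\rm Merge}=K^{-1}\sum_k\{R_M(\bar Y)-R_M(Y_k)\}$. By Jensen's inequality and Lemma 1, its second moment is at most $v(1-1/K+4\Delta)$.

Put $x=(\mathcal E^{\rm Merge})^{1/2}$ and $y=(\mathcal E^{\rm Ens})^{1/2}$. The triangle inequality gives $(x-y)^2\le1-1/K+4\Delta$. Since $(x+y)^2\le(1+x^2)(1+y^2)$,

$$\rho+\frac1\rho-2=\frac{(x^2-y^2)^2}{(1+x^2)(1+y^2)}\le(x-y)^2.\qquad∎$$

### The design for Theorem 4 and Proposition 1

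We start with a geometric lemma. It is a variant of recent approximation theorems for 1-Lipschitz maps by Goujon (2026), who moves a finite sample by many small proximal steps, and by Murari, Furuya and Schönlieb (2026). We include a proof because we need half-space projections specifically. Rotating by many projections, as in Step 3, is a classical device; see, for example, Kopecká and Müller (2014). Euclidean spaces are embedded in larger ones by appending zeros.

**Lemma 3.** *Let $y_1,\dots,y_J\in\mathbb R^d$ be distinct, and let $y_1',\dots,y_J'\in\mathbb R^d$ satisfy $\|y_i'-y_j'\|\le\|y_i-y_j\|$. In some $\mathbb R^{d'}$, finite compositions of projections onto closed half-spaces can bring all $y_i$ simultaneously arbitrarily close to the corresponding $y_i'$.*

*Proof.* By shrinking the targets slightly, we may assume that the inequalities are strict for $i\ne j$.

*Step 1: affine independence.* After relabeling, choose a linear functional $\ell$ and numbers $c_i$ with $\ell(y_i)<c_i<\ell(y_{i+1})$. Add coordinates $t_1,\dots,t_{J-1}$. For small $\varepsilon>0$, project successively onto the half-spaces $\{t_i\ge\varepsilon(\ell-c_i)\}$.

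All points move by $O(\varepsilon)$, which preserves the strict inequalities. Afterwards, coordinate $t_i$ of point $j$ is zero for $j\le i$ and positive for $j>i$. The points, still denoted by $y_j$, are therefore affinely independent.

*Step 2: matching distances.* Put $c_{ij}=(\|y_i-y_j\|^2-\|y_i'-y_j'\|^2)/4>0$. Move the points so that $\dot y_i(t)$ is the unique vector in the span of their differences with

$$\langle\dot y_i(t),y_j(t)-y_i(t)\rangle=c_{ij}\qquad(j\ne i).$$

This differential equation is smooth on affinely independent configurations, and it gives

$$\|y_i(t)-y_j(t)\|^2=(1-t)\|y_i-y_j\|^2+t\|y_i'-y_j'\|^2 .$$

The Gram matrices of differences from any one point interpolate in the same way. They are uniformly positive definite on $[0,t_*]$ for each $t_*<1$, so the solution exists on $[0,1)$. By continuity of the matrix square root, the configuration at $t_*$ is arbitrarily close to an isometric copy of the targets when $t_*$ is near one.

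Divide $[0,t_*]$ into steps of length $\varepsilon$. In each step, move the points one at a time by projecting onto

$$\{y:\langle y-y_i(t+\varepsilon),\,y_i(t+\varepsilon)-y_i(t)\rangle\ge0\}.$$

This sends $y_i(t)$ to $y_i(t+\varepsilon)$. It fixes every other point, since there the inner product is $\varepsilon c_{ij}+O(\varepsilon^2)>0$.

*Step 3: isometries.* Every isometry is a product of reflections, so it suffices to approximate one reflection. Add one dimension. Project successively onto the hyperplanes obtained by rotating the old space about the mirror through the angles $\pi/m,2\pi/m,\dots,\pi$. Each such projection is a composition of two half-space projections. The result preserves the component along the mirror and multiplies the signed distance to it by $-\cos^m(\pi/m)$, which tends to $-1$. ∎

**Lemma 4.** *Let $\mathcal N\subset\mathbb R^d$ be finite and let $S:\mathcal N\to\mathbb R^d$ be 1-Lipschitz. Let $\delta>0$, and suppose that the first $Q$ coordinates of every $S(y)$ are at most $\delta/2$ in absolute value. Then, in some $\mathbb R^n$, there are a design containing the first $Q$ coordinate vectors and a vector $\mu$ in its column space with the following property. For every sufficiently small $\eta$ there is an $M$ such that*

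$$\|R_M(\mu+y)-S(y)\|\le2\delta\qquad\text{for all }y\in\mathcal N.$$

*Proof.* By Lemma 3, there are projections $\pi_1,\dots,\pi_L$ onto half-spaces $\{h:\langle\nu_i,h\rangle\le c_i\}$ of $\mathbb R^{d'}$, with $\|\nu_i\|=1$, such that $\Pi=\pi_L\circ\dots\circ\pi_1$ is within $\delta/8$ of $S$ on $\mathcal N$. Choose $V$ so that $V/L-1$ exceeds every displacement made by a $\pi_i$ in computing $\Pi$ on $\mathcal N$.

Add coordinate vectors $e_1,e_2,e_3$, and put $\mu=\sum_\ell B_\ell e_\ell$ with $B_1=B_2=B$ and $B_3=\sqrt B$. Let $t_i=1-(i-\frac12)/L$. The columns are the first $Q$ coordinate vectors, $e_2$, $e_3$, and the proxies

$$x_{ij}=\zeta_{ij}e_1+\frac{jV}{B}\nu_i+\frac{\Lambda t_i+jV^2/2}{B^2}e_2-\frac{\Lambda t_i^2/2+jVc_i}{B^{3/2}}e_3,\qquad1\le i\le L,\quad j\in\{0,1\}.$$

Here $\zeta_{ij}=1-jV^2/(2B^2)+O(B^{-3})$ normalizes the column. The column space contains $e_1$ and hence $\mu$.

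We choose $\Lambda$ large, then $B$ large, then $\eta$ small. Constants in $O(\cdot)$ do not depend on $B$ or $\eta$, and $o(1)$ refers to $B\to\infty$, $\eta\to0$. The constants $C_1,C_2$ below also do not depend on $\Lambda$.

Say that an iteration has type 1, 2 or 3 if it selects a proxy, $e_2$ or $e_3$, respectively. Let $m_\ell$ be the least integer with $(1-\eta)^{m_\ell}B_\ell\le\delta$. Set $M=m_1+m_2+m_3$, so that $\eta M=O(\log B)$. Write the current residual as $r=h+\sum_\ell D_\ell e_\ell$ with $h\in\mathbb R^{d'}$, and let $N_\ell$ count the iterations of type $\ell$ so far.

*Step 1: the three added coordinates.* We claim that up to iteration $M$, as long as only these three types have occurred,

$$D_\ell=(1-\eta)^{N_\ell}B_\ell+O(B^{-1/2}),\qquad\|h\|\le\|y\|+2V. \tag{13}$$

Assume inductively that $|D_\ell|\le2B_\ell$ and $\|h\|\le\|y\|+2V$ so far. Then

$$B(\langle x_{ij},r\rangle-D_1)=\Lambda\Big(\frac{t_iD_2}{B}-\frac{t_i^2D_3}{2\sqrt B}\Big)+jV\Big(\langle\nu_i,h\rangle-\frac{c_iD_3}{\sqrt B}\Big)+\frac{jV^2(D_2-D_1)}{2B}+O(B^{-1}). \tag{14}$$

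The right side is $O(1)$. A type 1 iteration thus replaces $D_1$ by $(1-\eta)D_1+O(\eta/B)$, which gives $D_1=(1-\eta)^{N_1}B+O(1/B)$.

Consequently, the sum of $\eta|\langle x_{ij},r\rangle|$ over the type 1 iterations is at most $B+O(\eta M/B)\le2B$. In total, these iterations move $h$ by at most $2V$ and move $D_2,D_3$ by $O(B^{-1/2})$. Types 2 and 3 only multiply their own coordinate by $1-\eta$. This proves (13) and closes the induction for large $B$.

*Step 2: carrying out the projections.* Put $t=(1-\eta)^{N_1}$. While $t\ge1/\Lambda$, the proxies have correlation at least $B/\Lambda-o(1)$, so only types 1 and 2 occur. Whenever $|D_1-D_2|$ exceeds a constant multiple of $1/B$, the iteration reduces the larger of the two. Each iteration changes their difference by at most $2\eta B$. Hence $|D_1-D_2|\le2\eta B+O(1/B)$ during this stage, and the right side of (14) equals

$$\tfrac12\Lambda\{t^2-(t-t_i)^2\}+jV(\langle\nu_i,h\rangle-c_i)+o(1).$$

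By (13), the second term is bounded independently of $\Lambda$. There is therefore a $C_1\ge1$ such that any selected proxy has first index $i$ when

$$1-i/L+C_1/\Lambda\le t\le1-(i-1)/L-C_1/\Lambda. \tag{15}$$

In this range, the selected proxy has $j=1$ if $\langle\nu_i,h\rangle-c_i$ exceeds a tolerance of size $o(1)$. It has $j=0$ if this quantity is below minus that tolerance. An iteration with $j=0$ leaves $h$ unchanged. One with $j=1$ subtracts $(1+o(1))V\eta t\,\nu_i$ from $h$. In both cases $t$ decreases by $\eta t$.

Passing through (15) thus replaces $h$ by $\pi_i(h)+o(1)$, provided that the required displacement is less than $V(1/L-2C_1/\Lambda)-o(1)$. All type 1 iterations outside the ranges (15), including those with $t<1/\Lambda$, move $h$ by at most $C_2/\Lambda+o(1)$ in total.

The $\pi_i$ are 1-Lipschitz. Induction on $i$ and the choice of $V$ therefore show that the proviso holds for large $\Lambda$, and that $\|h-\Pi(y)\|\le\delta/8$ once $t<1/\Lambda$. From then on, as long as only the three types occur,

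$$\|h-S(y)\|\le\delta/4. \tag{16}$$

*Step 3: stopping.* Under (16), the first $Q$ coordinate vectors have correlation at most $3\delta/4$. Until $M$ iterations are complete, some $N_\ell$ is below $m_\ell$, so by (13) some column has correlation at least $\delta-o(1)$. All $M$ iterations are therefore of the three types.

At the end, either $N_\ell=m_\ell$ for every $\ell$, or some type was selected after its count had reached $m_\ell$. In the second case all correlations were at most $\delta+o(1)$ at that moment. In both cases (13) gives $|D_\ell|\le\delta+o(1)$ at iteration $M$. In particular $t<1/\Lambda$, so (16) applies, and

$$\|r_M-S(y)\|^2\le3\delta^2+\delta^2/16+o(1)<4\delta^2.\qquad∎$$

**Lemma 5.** *Let $s_j=K^{j/2}s_0>0$, $z_j\in\mathbb R^3$ and $\alpha_j\in\mathbb R$, for $0\le j\le J$, satisfy*

$$\|z_j\|\le s_j,\qquad\|z_j-z_{j-1}\|^2+(\alpha_j-\alpha_{j-1})^2\le(s_j-s_{j-1})^2.$$

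*For every $\varepsilon>0$ there is an instance with the following property. For every sufficiently small $\eta$ there is an $M$ such that, at each level $\sigma^2=s_j^2/Q$ with $1\le j\le J$, the errors $\mathcal E^{\rm Merge}$ and $\mathcal E^{\rm Ens}$ are within $\varepsilon$ of*

$$\frac{\|s_{j-1}e-z_{j-1}\|^2+\alpha_{j-1}^2}{s_j^2}\qquad\text{and}\qquad\frac{\kappa^2\|s_je-z_j\|^2+\alpha_j^2}{s_j^2},$$

*respectively.*

*Proof.* By the triangle inequality, the condition on consecutive indices extends to all pairs of indices. Let $\mathcal U$ be a finite $1/Q$-net of the set of unit vectors $x\in\mathbb R^Q$ with $\|x\|_\infty\le Q^{-1/4}$. Identify $x$ with $(e\otimes x,0)\in\mathbb R^{3Q+1}$. On $\mathcal N=\{s_jx:x\in\mathcal U,\ 0\le j\le J\}$, define $S(s_jx)=(z_j\otimes x,\alpha_j)$. This map is 1-Lipschitz, because

$$\begin{aligned}\|S(s_ix)-S(s_jx')\|^2&=\|z_i-z_j\|^2+(\alpha_i-\alpha_j)^2+\langle z_i,z_j\rangle\|x-x'\|^2\\&\le(s_i-s_j)^2+s_is_j\|x-x'\|^2=\|s_ix-s_jx'\|^2 .\end{aligned}$$

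Apply Lemma 4 with $\delta=2s_JQ^{-1/4}$, and let $Z$ consist of the first $Q$ coordinate vectors.

Let $g\sim N(0,I_Q/Q)$, and let $\hat x$ be a nearest point of $\mathcal U$ to $g$. As $Q\to\infty$, we have $\|g\|\to1$ in $L^2$, and $\|g\|_\infty/\|g\|\le Q^{-1/4}$ with probability tending to one. Hence $\|g-\hat x\|_{L^2}\to0$.

Consider $\xi=s_jg+\epsilon$ with $E\|\epsilon\|^2\le n\sigma_\epsilon^2$. Comparing $\xi$ with $s_j\hat x$ by Lemma 1 gives

$$\|R_M(\mu+\xi)-(z_j\otimes g,\alpha_j)\|_{L^2}\le2\delta+2s_J\|g-\hat x\|_{L^2}+\sqrt n\,\sigma_\epsilon+O(\sqrt\eta).$$

Choose $Q$ large, then $\sigma_\epsilon$ small, then $\eta$ small. The error $F_M(\mu+\xi)-\mu$ is then arbitrarily close in $L^2$ to $((s_je-z_j)\otimes g,-\alpha_j)$.

At $\sigma^2=s_j^2/Q$, each $\xi_k$ has this form with index $j$, and $\bar\xi$ has it with index $j-1$. Moreover $v=s_j^2+n\sigma_\epsilon^2$. Averaging $K$ independent errors multiplies the variance by $\kappa^2$ and preserves the bias, which gives the two formulas. ∎

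### Proof of Theorem 4

For sufficiency, apply Lemma 5 with $J=1$, $(s_0,z_0,\alpha_0)=(\kappa,z,\alpha)$ and $(s_1,z_1,\alpha_1)=(1,z',\alpha')$. Condition (6) implies $\|z'\|\le1$. Since $\eta$ can be arbitrarily small for a fixed instance, so can $\Delta$.

For necessity, work in the Hilbert space of square-integrable random vectors. Put

$$e=\xi_1/\sqrt v,\qquad U=R_M(\mu+\kappa\xi_1)/\sqrt v,\qquad U'=R_M(\mu+\xi_1)/\sqrt v,$$

and let $z=U-EU$, $z'=U'-EU'$, $\alpha=\|EU\|$ and $\alpha'=\|EU'\|$. By normality, $\bar\xi$ has the law of $\kappa\xi_1$. The two excess errors are therefore given exactly by (5), with $L^2$ norms. Lemma 1 gives

$$\|z-z'\|_{L^2}^2+(\alpha-\alpha')^2\le\|U-U'\|_{L^2}^2\le(1-\kappa)^2+4\Delta .$$

Applied to two independent copies of $\mu+\kappa\xi_1$, it also gives $\|z\|_{L^2}^2\le\kappa^2+2\Delta$.

Embed the span of $e,z,z'$ isometrically in $\mathbb R^3$, sending $e$ to $(1,0,0)$. Along a sequence with convergent excess errors, all these quantities are bounded. As $\Delta\to0$, any subsequential limit satisfies (5) and (6). ∎

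### Proof of Proposition 1

In Lemma 5, take $s_0=1$ and $z_j=0$. Take $\alpha_j=(1-\kappa)s_j$ for odd $j$ and $\alpha_j=0$ for even $j$. Then $|\alpha_j-\alpha_{j-1}|\le(1-\kappa)s_j=s_j-s_{j-1}$, as required.

The pair $(\mathcal E^{\rm Merge},\mathcal E^{\rm Ens})$ is arbitrarily close to $(\kappa^2,\ \kappa^2+(1-\kappa)^2)$ at odd levels and to $(\kappa^2+\kappa^2(1-\kappa)^2,\ \kappa^2)$ at even levels. These pairs give the stated ratios. ∎
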